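# Which Value-Update Rules Make Real-Time Search Polynomial? A Classification of the Monotone Shift-Invariant Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Node Counting and Learning Real-Time A* (LRTA*) differ in one line, their value-update rule, yet one can take exponential time and the other cannot. We determine which rules are efficient among all rules with lookahead one that compute a monotone, shift-invariant function of the current value and the best successor value. The answer depends on a single function $\rho(x)$: the amount that the rule adds before moving uphill by $x$, divided by the amount that it adds before moving downhill by $x$. With zero initial values and worst-case tie-breaking, a rule is polynomial if and only if $\rho$ grows at least like a positive power of $x$. This criterion is the same for undirected trees as for all safely explorable directed domains. A rule terminates with probability one in all safely explorable probabilistic domains if and only if $\rho$ is unbounded. Every rule with bounded $\rho$ is exponential on trees of bounded degree. When admissible initial values are allowed, undirected domains of maximum degree $\Delta\ge3$ have a sharp threshold: a rule is polynomial if $\sup\rho>\Delta-1$ and exponential if $\sup\rho<\Delta-1$.

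---

A real-time search method (Korf 1990) stores a value for each state, moves greedily to a successor of smallest value, and revises the value of the state that it leaves. Its designer has to decide how to make this revision. Koenig and Szymanski (1999) showed that the decision matters even in undirected domains. They constructed trees with $n$ states on which Node Counting executes $n^{\Omega(\sqrt n)}$ actions, whereas LRTA* and the rules of Wagner *et al.* (1997) and Thrun (1992) are polynomial. Their wider aim was to understand how the rule determines the behavior of the search, and which properties of a domain make a simple rule safe.

Later work on Node Counting includes (Koenig *et al.* 2001) and (Akash *et al.* 2016). The hard instances there have growing degree, and Koenig (2010) asked what happens on grids. Rules that count edges are polynomial in undirected domains (Koenig and Simmons 1996; Cooper *et al.* 2011). For relatives of LRTA*, there are unifying frameworks (Bulitko and Lee 2006) and lower bounds on how often states are revisited (Sturtevant and Bulitko 2016). We know of no earlier condition on the rule that is both necessary and sufficient for polynomial performance.

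We give such a condition for all rules that share two properties with the Bellman update: monotonicity, and invariance under a common shift of the values. The four rules above belong to this class. It turns out that a rule is polynomial on undirected trees only if it is already polynomial in directed domains. Thus, undirectedness alone never rescues a rule. Undirectedness together with small degree can, and we locate the degree at which this stops, exactly for informed search and within a quadratic for uninformed search. We also determine which rules terminate in probabilistic domains. This was known to hold for LRTA* (Barto *et al.* 1995) and to fail for Node Counting (Koenig and Szymanski 1999). Theorems 5 and 6 collect the results.

Our lower bounds borrow three ideas. Stars that multiply values and barriers that turn the agent back come from (Koenig and Szymanski 1999); see also (Akash *et al.* 2016). Comparing the crossing numbers of consecutive edges is the Ray–Knight approach to self-repelling walks (Tóth 1995). The fact that monotone shift-invariant maps do not magnify errors is due to Crandall and Tartar (1980).

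## Notation

A domain has $n$ states, including a start state and at least one goal state. Each non-goal state has a finite, nonempty set of actions. An action has one successor in a *deterministic* domain and a distribution over successors in a *probabilistic* domain. An *undirected* domain is a connected simple graph whose actions are the moves along its edges.

Each state $s$ has a value $u(s)$. We write $m(s)$ for the minimum, over the actions in $s$, of the expected value of the successor. A value-update rule is a function $f:\mathbb R^2\to\mathbb R$, used as in Figure 1.

```
While the current state s is not a goal:
  1. Choose an action that attains m(s).
  2. u(s) := f(u(s), m(s)).
  3. Execute the action.
```
Figure 1: Real-time search with rule $f$

The search is *uninformed* if all initial values are zero and *informed* if nonnegative initial values are supplied. They are *admissible* if none exceeds the goal distance of its state. The performance of a rule is the number of actions executed before a goal is reached, for the worst tie-breaking. Tie-breaking may depend on the past.

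We write $s_t,u_t,m_t$ for the state and values after $t$ actions, and $d_t=m_t(s_t)-u_t(s_t)$. Also, $d^+=\max(d,0)$ and $d^-=\max(-d,0)$.

## Proper Rules and Their Bias

A rule is **proper** if

1. $f(z,m)$ is nondecreasing in both arguments,
2. $f(z+c,m+c)=f(z,m)+c$ for all $c$, and
3. $f(0,0)>0$.

The third condition excludes only useless rules. If a monotone rule violates it, values never become positive, and an uninformed agent can shuttle forever between the first two states of a three-state path.

A proper rule adds the *increment* $g(d_t)$ to $u(s_t)$, where $g(d)=f(0,d)$. Monotonicity says exactly that $g$ is nondecreasing and 1-Lipschitz.

We make two normalizations, neither of which changes the moves of an uninformed search. First, we choose the unit of value so that $g(0)=1$. Second, we replace $g$ by $g^+$. This is harmless because the inequalities $u(s)\le f(u(s),m(s))$ hold initially and are preserved by monotonicity, so no increment is ever negative. We use the same normalized form for informed search. Thus values never decrease, and

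$$f(z,m)\le\max(z,m)+1. \tag{1}$$

The **bias** of the rule is the nondecreasing function

$$\rho(x)=\frac{g(x)}{g(-x)}\in[1,\infty]\qquad(x\ge0).$$

Let $\rho_\infty=\sup_x\rho(x)$. For $r>1$, let $X(r)=\inf\{x\ge0:\rho(x)\ge r\}$, with $\inf\emptyset=\infty$. If $x=X(r)$ is finite and $G=g(x)$, then continuity gives

$$g(-x)=G/r,\qquad 1\le G\le r. \tag{2}$$

## Assumptions

From now on, all rules are proper. We discard states that cannot be reached from the start. We assume that the domain is safely explorable, that is, a goal can be reached with positive probability from every remaining state. The smallest expected number of actions needed to reach a goal is then finite for every state. Let $D\ge1$ be the largest of these numbers. In deterministic domains, $D<n$.

## Performance of Rules with Large Bias

A value can rise far above the values of its successors only through many steep descents. The agent has to climb back after these descents. If the bias is large, the climbs add much more value than the descents do. Our first theorem makes this precise.

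**Theorem 1.** *Let $0<\eta<1$ and $r=64nD^2/\eta$. Suppose that $x=X(r)$ is finite, and let $H=r(x+1)$. Then uninformed search reaches a goal within $12nH^2/\eta$ actions with probability at least $1-\eta$. In deterministic domains, it executes $O\big(n^7(1+X(128n^3))^2\big)$ actions.*

**Proof:** Stop at the first time $\tau$ at which a goal is reached, some value exceeds $H$, or more than $12nH^2/\eta$ actions have been executed. All sums below are over $t<\tau$. We have $|d_t|\le H$ for these $t$. By (1), the total increment $U=\sum g(d_t)$ is at most $n(H+1)\le2nH$.

Let $G=g(x)$. A step with $d_t\ge x$ has increment at least $G$, and a step with $0<d_t<x$ has increment at least 1. Hence $\sum d_t^+\le(H/G+x)U$.

Given the past and the chosen action, the expectation of $u_{t+1}(s_{t+1})-u_t(s_t)$ is at most $d_t+g(d_t)$. The second term allows for $s_{t+1}=s_t$. These differences sum to $u_\tau(s_\tau)\ge0$. Since $x+1=H/r\le H/G$, we obtain

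$$\mathbb E\sum d_t^-\le\mathbb E\sum d_t^++\mathbb EU\le(H/G+x+1)\,2nH\le4nH^2/G. \tag{3}$$

Let $y=H/(4D)\ge x+1$, and call a step *steep* if $d_t\le-y$. Let $Z$ be the total increment of the steep steps. Each adds at most $G/r$ by (2), so (3) gives

$$\mathbb EZ\le\frac Gr\cdot\frac{4nH^2}{Gy}=\frac{\eta H}{4D}.$$

By (1), a non-steep update of $s$ leaves $u(s)\le m(s)+y+1$. Since $m(s)$ never decreases, every non-goal state satisfies

$$u_\tau(s)\le m_\tau(s)+y+1+Z.$$

Goal states have value zero. Iterating this inequality along a policy that minimizes the expected time to a goal yields

$$\max_su_\tau(s)\le D(y+1+Z)\le H/2+DZ.$$

By Markov's inequality, some value exceeds $H$ with probability at most $\eta/2$.

The Lipschitz property gives $1\le g(d)+d^-$ for all $d$. By (3), $\mathbb E\tau\le2nH+4nH^2\le6nH^2$. So the limit on actions is also exceeded with probability at most $\eta/2$.

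In a deterministic domain with fixed tie-breaking, an event of positive probability is certain. Take $\eta=1/2$ and use $D<n$. ■

In undirected domains of small degree, a constant bias suffices.

**Theorem 2.** *Let $\Delta\ge2$ and $\rho_\infty>\Delta-1$. Consider an undirected domain that has a spanning tree of maximum degree at most $\Delta$, with initial values in $[0,H]$. The search executes $O(n^5+n^3H)$ actions. The constant depends only on the rule and $\Delta$.*

**Proof:** Choose $0<\lambda\le1$ with $r=\Delta-1+\lambda<\rho_\infty$. Let $x=X(r)$ and $G=g(x)$. Root the spanning tree at a goal, and let $p(s)$ be the parent of $s$. Define

$$Q=\sum_{s\ne\text{root}}q\big(u(p(s))-u(s)\big),\qquad q(z)=(z^+)^2+\lambda(z^-)^2.$$

Consider an update of $s$, and write $m=m(s)$ and $d=m-u(s)$. Raise $\zeta=u(s)$ continuously to its new value. The state $s$ has one parent and at most $\Delta-1$ children, all with values at least $m$. Since $q$ is convex,

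$$\frac{\partial Q}{\partial\zeta}\le\begin{cases}-2(m-\zeta)&\text{if }\zeta\le m,\\ 2r(\zeta-m)&\text{if }\zeta\ge m.\end{cases}$$

There are three cases.

- If $d\le-x$, then $Q$ changes by at most $2rg(d)|d|+rg(d)^2\le-2Gd+r$.
- If $d\ge x+G$, then $g(d)\ge G$. The first $G$ units of the increment change $Q$ by at most $-2Gd+G^2$. The rest adds at most $r$, since $\zeta\le m+1$ by (1).
- Otherwise $|d|\le x+G$, and $Q$ grows by at most $r(x+1)^2$.

In all cases the change is at most $-2Gd+C$ for a constant $C$.

Every action changes the state, so $\sum_{t=a}^{b-1}d_t=u_b(s_b)-u_a(s_a)$. After $T$ actions, therefore, $Q\le nH^2+2GH+CT$. The root has value at most $H$. By the Cauchy–Schwarz inequality along tree paths, every value is at most $H+\sqrt{nQ/\lambda}$.

During any $n$ consecutive actions some state repeats. The same telescoping identity shows that one of these actions has $d_t\ge0$, and thus an increment of at least 1. Hence

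$$\lfloor T/n\rfloor\le n\Big(H+\sqrt{n(nH^2+2GH+CT)/\lambda}\Big).$$

This gives $T=O\big(n^3(H+1)+n^{5/2}\sqrt T\big)$, and the claim follows. ■

## Performance of Rules with Small Bias

We cannot compute the trajectory of an arbitrary rule. Instead, we show that certain values stay in a fixed order, and that this order alone forces many crossings of one edge.

A **chain** is a tree made of disjoint subtrees $B_0,\dots,B_{3k-1}$, called *blocks*. An edge, called *link $i$*, joins $B_i$ to $B_{i+1}$. The only goal lies in $B_0$. We follow the agent from a moment when it is in the last block until it next enters $B_0$. We may assume that it does so, since otherwise our lower bounds hold trivially.

Let $N_i$ be the number of crossings of link $i$ in this period. It is odd, and $N_0=1$. The *input* of a crossing is the value of the state entered. Its *output* is the value just written to the state left. In a tree, the output of a crossing is the input of the next crossing of the same edge. So link $i$ has a sequence $h^i_1,\dots,h^i_{N_i+1}$ in which crossing $j$ has input $h^i_j$ and output $h^i_{j+1}$. Values never decrease, so $h^i_j\le h^i_{j+2}$. All congruences below are modulo 3.

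**Lemma 1.** *Suppose that a relation $\prec$ on the numbers $h^i_j$ has the following properties.*

*(a) If two crossings have inputs $h\prec h'$, then their outputs satisfy $o\prec o'$.*

*(b) If $h\prec h'$, then the agent never leaves a block toward a value of at least $h'$ while the other link of that block leads to the value $h$.*

*(c) For $1\le i\le3k-2$ with $i\not\equiv1$, we have $h^i_1\prec h^{i-1}_2$.*

*(d) For $1\le i\le3k-2$ with $i\equiv1$, we have $N_i\ge3$ and $h^i_3\prec h^{i-1}_2$.*

*Then the last link is crossed at least $2k+1$ times.*

**Proof:** When the agent leaves $B_i$ for the last time, it moves toward the value $h^{i-1}_{N_{i-1}}$, while the other link leads to $h^i_{N_i+1}$.

Suppose that $i\not\equiv1$ and $N_i\le N_{i-1}-2$. Starting from (c) and applying (a) repeatedly gives

$$h^i_{N_i+1}\prec h^{i-1}_{N_i+2}\le h^{i-1}_{N_{i-1}},$$

contrary to (b). So $N_i\ge N_{i-1}$.

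Suppose that $i\equiv1$ and $N_i\le N_{i-1}$. Starting from (d) gives $h^i_{N_i+1}\prec h^{i-1}_{N_i}\le h^{i-1}_{N_{i-1}}$, again contrary to (b). So $N_i\ge N_{i-1}+2$. There are $k$ such indices $i$. ■

### Uninformed search

Fix an integer $r\ge2$. For now, suppose that all increments lie in $[1/r,1]$. In this subsection we do not require $g(0)=1$. Put

$$K=400r,\qquad M=Kr,\qquad P=10r.$$

A *star* is a *hub* with $M$ leaves. Block $B_i$ contains a star with hub $v_i$, and link $i$ joins $v_i$ to $v_{i+1}$. If $i\equiv0$, the block contains $P$ further stars, whose hubs are adjacent to $v_i$. The start is $v_0$, and the goal is an extra neighbor of $v_0$. The tree has $O(kr^3)$ states and maximum degree $O(r^2)$.

The run begins with an *opening* that takes the agent to $v_{3k-1}$. At $v_i$, it does the following before it moves to $v_{i+1}$:

- If $i\equiv0$, it visits all $M$ leaves. It then enters each of the $P$ further stars once, and stays there until the search brings it back.
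- If $i\equiv1$, it visits no leaf.
- If $i\equiv2$, it visits $M/2$ leaves.

These moves from $v_i$ are legal because they enter unvisited states. The agent returns from each further star because increments are at least $1/r$. After the opening, ties are broken in favor of hubs. We apply Lemma 1 to the period after the opening.

A *bounce* is a move from a hub to one of its leaves and back. A *departure* is a move from a hub to another hub. For comparison, let $\alpha_b$ be the hub value and $\beta_b$ the smallest leaf value of an isolated star after $b$ bounces from zero values. Each bounce raises $\alpha_b$ by an amount in $[1/r,1]$. Define

$$E(h)=11r\big(2+\log_K\max(h,1)\big).$$

**Lemma 2.** *Consider the $e$-th departure from a hub, with input $h$ and output $o$, made after $b$ bounces at this hub. Both counts include the opening. Then*

$$\alpha_b\le o\le\alpha_b+e,\qquad e\le E(h),\qquad Kh\le o\le K^3\max(h,1). \tag{4}$$

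*If another departure, from any hub, has parameters $e',h',o'$ and $h'-h\ge e'+2$, then*

$$o'-o\ge K(h'-h-e'-2)-e. \tag{5}$$

**Proof:** Describe a star by its hub value and its sorted list of leaf values. A bounce acts on this vector by a map that is monotone and commutes with shifts. A departure raises one coordinate by at most 1. By induction, the actual vector lies between the vector of the isolated star and that vector shifted up by $e$. This gives the first claim.

At the departure, every leaf has value at least $h$. Every leaf also has value at most $h+1$, because it was entered only when its value was at most that of the target hub. Hence

$$h-e\le\beta_b\le h+1,\qquad Mh\le b\le Mr(h+1). \tag{6}$$

In particular, $o\ge b/r\ge Kh$.

Now count all crossings of an edge between two hubs, from the start of the run. The second crossing has input at least $1/r$, and each later input is at least $K$ times its predecessor. For $j\ge2$, the $j$-th crossing in a given direction therefore has input at least $K^{2j-3}/r\ge K^{j-2}$. All earlier departures from our hub had input at most $h$, since its smallest neighboring value never decreases. The hub is adjacent to at most $P+2\le11r$ hubs. So $e\le E(h)$, and

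$$o\le Mr(h+1)+E(h)\le K^3\max(h,1).$$

For (5), let the other departure follow $b'$ bounces. By (6), $\beta_{b'}-\beta_b\ge h'-h-e'-1>0$, so $b'>b$. The leaves of the isolated star always differ by at most 1, and a bounce raises their sum by at most 1. Thus $b'-b\ge M(\beta_{b'}-\beta_b-1)$. It follows that $\alpha_{b'}-\alpha_b\ge K(h'-h-e'-2)$, and the first claim gives (5). ■

**Theorem 3.** *For every proper rule and all integers $r\ge2$ and $k\ge1$, there is a tree with $O(kr^3)$ states and maximum degree $O(r^2)$ on which uninformed search, with suitable tie-breaking, executes at least $\min(2^k,X(r)/r)$ actions. The constants are absolute.*

**Proof:** First assume that all increments lie in $[1/r,1]$. Use the chain above, and define

$$h\prec h'\iff h'-h\ge2E(h').$$

Property (b) holds because both links of a block start at the same hub.

For (a), write $E=E(h')\ge22r$. By (4), $E(o')\le E+33r\le3E$. By (5),

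$$o'-o\ge K(E-2)-E\ge6E\ge2E(o').$$

For (c) and (d), note that the opening leaves these values at the hubs $v_i$:

$$\begin{aligned}
\alpha_M+10&\le h^i_1\le\alpha_M+P+1&&(i\equiv0),\\
h^i_1&=f(0,0)\le1&&(i\equiv1),\\
\alpha_{M/2}&\le h^i_1\le\alpha_{M/2}+1&&(i\equiv2).
\end{aligned}$$

All of them are at most $K^2/4$. By (4), $h^i_2\le K^5$, so $2E(h^i_2)\le154r$. A gap of $154r$ is therefore enough in (c) and (d).

We also need $h^i_2$ for $i\equiv1$. Consider the first stay at $v_{i+1}$ after the opening. Each visited leaf has value at least $f(0,0)=u(v_i)$. The hub $v_{i+2}$, if it exists, has a larger value than $v_i$. So the agent visits the unvisited leaves once each and then departs to $v_i$. This departure has $b=M$ and $e\le2$, which gives

$$\alpha_M\le h^i_2\le\alpha_M+2\qquad(i\equiv1). \tag{7}$$

*Case $i\equiv2$.* By (7), $h^{i-1}_2-h^i_1\ge\alpha_M-\alpha_{M/2}-1\ge K/2-1\ge154r$.

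*Case $i\equiv0$.* By (4), $h^{i-1}_2\ge K\alpha_{M/2}\ge K^2/2$, whereas $h^i_1\le K^2/4$.

*Case $i\equiv1$.* By (7), $h^{i-1}_1-h^i_2\ge8$. The first departure from $v_i$ was in the opening. Its second departure must cross link $i$, with input $h^i_2$ and output $h^i_3$. Thus $N_i\ge3$. When the agent returns, $v_{i+1}$ has value at least $K^2h^i_2>h^{i-1}_1$. So the third departure crosses link $i-1$. By (5) with $e=2$ and $e'=3$,

$$h^{i-1}_2-h^i_3\ge3K-2\ge154r.$$

By Lemma 1, the last link is crossed at least $2k+1$ times. By (4), some value reaches $K^{2k+1}/r\ge2^k$. This takes at least $2^k$ actions.

Now take any normalized proper rule, and let $x=X(r)$. Define $\tilde g(d)=g(\max(-x,\min(d,x)))$ and $G=\sup\tilde g$. The rule $\tilde g$ is proper, its increments lie in $[G/r,G]$, and $G\le r$. This follows from (2) if $x$ is finite, and from $\rho_\infty\le r$ otherwise. Dividing all values by $G$ reduces $\tilde g$ to the case just treated, so it has a run of at least $2^k$ actions. Up to time $x/r$, all values in this run lie in $[0,x]$. That part of the run is therefore also a run of the original rule. ■

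### Informed search below the threshold

We now match Theorem 2. Let $\Delta\ge3$ and $\rho_\infty<\Delta-1$. All increments lie between $g_-=\inf g>0$ and $g_+=\sup g=\rho_\infty g_-$.

A hub with two links has room for only $\Delta-2$ leaves, which can be too few. We therefore use larger blocks. A *comb* has $L$ hubs $v_1,\dots,v_L$ with $\Delta-2$ leaves each. Consecutive hubs are joined through a *connector* of degree two. The leaves and connectors are the *low states*, and there are $M=(\Delta-1)L-1$ of them. Fix $L\ge2$ so large that

$$K=\frac{Mg_-}{Lg_+}>1.$$

Each block is a comb, and link $i$ joins the last hub of $B_i$ to the first hub of $B_{i+1}$. The goal is at the end of a path attached to the first hub of $B_0$. The states on this path have initial value zero. The agent starts at a hub of the last block. The maximum degree is $\Delta$.

We compare each comb with one in which the increments are spread evenly. Put $\alpha_0=\beta_0=0$ and

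$$y_t=\alpha_t-\beta_t,\quad p_t=\frac{g(-y_t)}L,\quad q_t=\frac{g(y_t)}M,\quad\alpha_{t+1}=\alpha_t+p_t,\quad\beta_{t+1}=\beta_t+q_t.$$

Then $y_{t+1}-y_t\ge\mu$, where $\mu=g_-/L-g_+/M>0$. So $p_t$ decreases to $g_-/L$ and $q_t$ increases to $g_+/M$.

Until it enters $B_0$, the run consists of two kinds of events. A *round* goes from a hub to a low state and then to a hub. A *departure* crosses a link. Each block has a *clock* that advances by one with each round in that block. For a large constant $\theta$, the clock of $B_i$ starts at

$$t_i=\lceil\theta K^{\nu_i}\rceil,\qquad\nu_i=\tfrac43,\ 0,\ \tfrac23\quad\text{for }i\equiv0,\ 1,\ 2.$$

Its hubs have initial value $\alpha_{t_i}$, and its low states have initial value $\beta_{t_i}$. In a block with clock $t$, the *lead* of a hub $v$ is $z(v)=(u(v)-\alpha_t)/p_t$. The lead of a low state $w$ is $z(w)=(u(w)-\beta_t)/q_t$.

**Lemma 3.** *There are constants $A$ and $\theta_0$, independent of $k$ and of the tie-breaking, with the following property. If $\theta\ge\theta_0$, then after every event all leads in a block with clock $t$ satisfy $|z|\le A\sqrt t$.*

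**Proof:** We write $C$ for constants that depend only on the rule, $\Delta$ and $L$. We choose $A\ge1$ first and $\theta_0$ afterwards. All leads are initially zero. Assume that the claim holds up to the current event, and consider the block that this event changes. Let $t$ be its clock after the event.

*Departures are rare.* Suppose that the agent departs from a block with clock $\tau$ into one with clock $\tau'$. The departing hub has a leaf, whose value is at least that of the target. Hence

$$\tau g_+/M+CA\sqrt\tau\ \ge\ \tau'g_-/L-CA\sqrt{\tau'}.$$

For large $\theta$, this implies

$$\tau\ge\sqrt K\,\tau'. \tag{8}$$

So the clock of a block grows by a factor of at least $K$ between two of its departures over the same link. Our block has made at most $2+2\log_Kt$ departures.

*Rounds are nearly ideal.* In the *ideal* version of a round $v\to w\to v'$, every lead falls by 1, and in addition $z(v)$ rises by $L$ and $z(w)$ by $M$. An ideal departure changes no lead. The *error* of an event is the maximum-norm distance between its actual and ideal results. We claim that the errors of our block so far, including the current event, sum to at most $\sqrt t$.

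A departure has error at most $C$. In a round at clock $\tau$, the two increments are $g(-y')$ and $g(y'')$, where $y'$ and $y''$ lie in an interval $I_\tau$ with center $y_\tau$ and radius $CA\sqrt\tau$. The new lead of a hub $s$ is

$$\frac{p_\tau}{p_{\tau+1}}\left(z(s)-1+\mathbf 1_{s=v}\Big(L+\frac{g(-y')-g(-y_\tau)}{p_\tau}\Big)\right).$$

The formula for low states is analogous. Let $\gamma(y)=g(y)-g(-y)$. This function is bounded and nondecreasing, and its increase $\gamma(I)$ over an interval $I$ bounds the changes of both $g(y)$ and $g(-y)$ there. The error of the round is thus at most

$$C\gamma(I_\tau)+CA\sqrt t\,\big(\gamma(y_{\tau+1})-\gamma(y_\tau)\big).$$

For large $\theta$, all $I_\tau$ lie in $[\mu\theta/2,\infty)$. Their centers are at least $\mu$ apart, so no point lies in more than $CA\sqrt t$ of them. The total error is therefore at most

$$CA\sqrt t\,\big(\gamma(\infty)-\gamma(\mu\theta/2)\big)+C(2+2\log_Kt).$$

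Since $t\ge\theta$, this is at most $\sqrt t$ for large $\theta$.

*Ideal rounds keep the leads together.* Give each leaf edge weight $L$. Give the connector between $v_j$ and $v_{j+1}$ weight $L-j$ toward $v_j$ and weight $j$ toward $v_{j+1}$. The weights $\omega$ then sum to $L$ at every low state and to $M$ at every hub. Let $v^*$ be the hub of the block that is nearest to the agent. Define

$$Q=\sum_{\text{edges }vw\text{ of the comb}}\omega_{vw}\big(z(v)-z(w)\big)^2,\qquad W=Q+2LM\,z(v^*).$$

Only rounds in this block can change $v^*$.

Consider a round $v\to w\to v'$, with leads measured before it. The greedy choices imply that every low neighbor of $v$ has lead at least $z(w)$, and that every neighbor of $w$ has lead at least $z(v')-C$. The ideal round therefore changes $Q$ by at most

$$2LM\big(z(v)-z(w)\big)+2ML\big(z(w)-z(v')\big)+C.$$

It changes $2LMz(v^*)$ by at most $2LM(z(v')-z(v))+C$. So it raises $W$ by at most $C$. It also preserves the sum $S$ of the leads of the hubs.

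All leads involved so far, including those after the current event, are at most $CA\sqrt t$ in absolute value. An error of size $\sigma$ thus changes $W$ by at most $CA\sqrt t\,\sigma$ and $S$ by at most $L\sigma$. Initially $W=S=0$. Hence we now have $W\le CAt$, $Q\le CAt$ and $|S|\le L\sqrt t$.

The comb is connected and its weights are at least 1. So any two leads differ by at most $C\sqrt{At}$, and the bound on $S$ gives $|z|\le C\sqrt{At}$. Choosing $A\ge C^2$ completes the induction. ■

**Theorem 4.** *Let $\Delta\ge3$ and $\rho_\infty<\Delta-1$. There are arbitrarily large trees of maximum degree $\Delta$, with admissible initial values bounded by a constant, on which the search executes $2^{\Omega(n)}$ actions under every tie-breaking. The constants depend only on the rule and $\Delta$.*

**Proof:** Use the chain of combs. Implied constants may now depend on $A$, and $o(1)$ refers to $\theta\to\infty$, uniformly in $k$. All values $h^i_j$ are at least $\theta g_-/L$.

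Consider a departure from $B_i$ at clock $t$, with input $h$ and output $o$. Let $\bar h$ be the value to which either link of $B_i$ leads at this moment. We first check that $\bar h\ge\beta_{t_i}$.

- For link $i-1$, we have $t_i\le Kt_{i-1}$, so $\beta_{t_i}\le\alpha_{t_{i-1}}\le\bar h$.
- Link $i$, if it exists, has already been crossed from $B_{i+1}$. By (8), that block has a clock $\tau\ge t_i$. Lemma 3 gives $\bar h\ge\alpha_\tau-O(\sqrt\tau)\ge\beta_\tau\ge\beta_{t_i}$.

Take a leaf of the hub of $B_i$ at which the link in question starts. It either has its initial value $\beta_{t_i}$ or was last entered at a value of at most $\bar h$. So its value is at most $\bar h+g_+$. On the other hand, every leaf of the departing hub has value at least $h$. Lemma 3 yields

$$h-O(\sqrt t)\le\beta_t\le\bar h+O(\sqrt t).$$

Taking $\bar h=h$ shows that $h=\beta_t+O(\sqrt t)$ and $t=\Theta(h)$.

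Let $\phi$ be the piecewise linear function with $\phi(\beta_t)=\alpha_t$ for all $t$. Its slopes $p_t/q_t$ are bounded, are at least $K$, and tend to $K$. Since $o=\alpha_t+O(\sqrt t)$, we conclude that

$$o=\phi(h)+O(\sqrt h)=(K+o(1))h,\qquad\bar h\ge h-O(\sqrt h). \tag{9}$$

Define $h\prec h'$ to mean $h'-h\ge(h')^{2/3}$. For large $\theta$, the second part of (9) gives property (b) of Lemma 1. The first part gives (a), because $K>K^{2/3}$ implies

$$o'-o\ge K(h')^{2/3}-O(\sqrt{h'})\ge(o')^{2/3}.$$

Up to factors $1+o(1)$, we have $h^i_1=(\theta g_-/L)K^{\nu_i}$ and $h^i_2=(\theta g_-/L)K^{\nu_i+1}$. Property (c) follows from $\frac23<1$ and $\frac43<\frac53$. For $i\equiv1$, the inequality $1<\frac43$ gives $h^i_2\prec h^{i-1}_1$. By (b), the first departure from $B_i$ crosses link $i$, so $N_i\ge3$. By (a), $h^i_3\prec h^{i-1}_2$. This is (d).

Fix a sufficiently large $\theta$. By Lemma 1, the agent departs from the last block at least $k+1$ times. By (8), the clock of that block grows by a factor of at least $K^k$, which takes at least $K^k-1$ rounds.

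The initial values are bounded independently of $k$. They are admissible once the path to the goal is longer than this bound. Then $n=\Theta(k)$. ■

## Comparison of Value-Update Rules

We can now classify the rules.

**Theorem 5.** *Consider uninformed search with a proper rule and worst-case tie-breaking in safely explorable domains.*

1. *Suppose that $\rho(x)\ge x^\epsilon$ for some $\epsilon>0$ and all large $x$. Then the performance is polynomial in $n$ in all deterministic domains. In probabilistic domains, it is polynomial in $n$, $D$ and $1/\eta$ with probability at least $1-\eta$. If there is no such $\epsilon$, then the performance is not polynomially bounded even on undirected trees.*

2. *Suppose that $\rho_\infty=\infty$. Then the search terminates with probability one in every probabilistic domain, and its performance is $O(n^5)$ in undirected domains of any fixed maximum degree. If $\rho_\infty<\infty$, then the search can run forever in a probabilistic domain, and it can take $2^{\Omega(n)}$ actions on trees of maximum degree $O(\rho_\infty^2)$.*

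**Proof:** Under the hypothesis of Part 1, $X(r)=O(r^{1/\epsilon})$, and Theorem 1 applies. Suppose that the hypothesis fails. Then for every $c\ge1$ there are infinitely many integers $r$ with $X(r)>r^c$, since otherwise $\rho(x)\ge\lfloor x^{1/c}\rfloor$ for large $x$. For these $r$, Theorem 3 with $k=r$ gives trees with $O(r^4)$ states that require $\min(2^r,r^{c-1})$ actions. No polynomial bounds this for every $c$.

If $\rho_\infty=\infty$, then Theorem 1 applies for every $\eta$ and Theorem 2 for every $\Delta$. If $\rho_\infty<\infty$, then $X(r)=\infty$ for $r=\lfloor\rho_\infty\rfloor+1$, and Theorem 3 gives the exponential bound.

It remains to show nontermination. Start at the hub of a star with $M>2\rho_\infty$ leaves. Give the hub one more action, which reaches the goal with probability $1/2$ and otherwise stays at the hub. Break the first tie toward a leaf. After $b\ge1$ bounces, the extra action has expected successor value at least $bg_-/2$, while some leaf has value at most $bg_+/M<bg_-/2$. The extra action is never chosen. ■

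**Theorem 6.** *Consider a proper rule, admissible initial values, and undirected domains of maximum degree $\Delta\ge3$. If $\rho_\infty>\Delta-1$, the performance is $O(n^5)$. If $\rho_\infty<\Delta-1$, it can be $2^{\Omega(n)}$. For connected subgraphs of the square grid, the same statements hold with threshold 3.*

**Proof:** Admissible values are less than $n$, so Theorems 2 and 4 apply. For $\Delta=4$, the chain of combs is a subgraph of a grid with three rows. Place the hubs, the connectors and the path to the goal in the middle row, and the leaves above and below their hubs. ■

Table 1 applies Theorem 5 to the four rules discussed by Koenig and Szymanski and to three others. The entry for the rule of Wagner *et al.* agrees with that rule on integers, which are the only values that it produces.

| Rule | $g(d)$ | $\rho(x)$ for large $x$ | Uninformed performance on trees |
|---|---|---|---|
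| LRTA* | $(1+d)^+$ | $\infty$ | polynomial |
| Wagner *et al.* | $\min(1,(1+d)^+)$ | $\infty$ | polynomial |
| Thrun | $1+d^+$ | $1+x$ | polynomial |
| Power, $0<\epsilon\le1$ | $(1+d^+)^\epsilon$ | $(1+x)^\epsilon$ | polynomial |
| Logarithmic | $1+\ln(1+d^+)$ | $1+\ln(1+x)$ | not polynomial, but $O(n^5)$ for each fixed degree |
| Capped, $c>0$ | $1+\min(d^+,c)$ | $1+c$ | $2^{\Omega(n)}$ |
| Node Counting | $1$ | $1$ | $2^{\Omega(n)}$ |

Table 1: Value-update rules and their bias

For Node Counting, Theorem 5 strengthens the bound $n^{\Omega(\sqrt n)}$ on trees of growing degree to $2^{\Omega(n)}$ on trees of bounded degree.

The capped rule shows how abrupt the threshold is. On grids with walls between cells and with admissible initial values, it is polynomial for every $c>2$ and can be exponential for every $c<2$.

Finally, Node Counting is the only normalized proper rule with $\rho_\infty=1$. By Theorem 2 with $\Delta=2$, every other proper rule is polynomial in undirected domains that have a Hamiltonian path.

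## Conclusion

For monotone shift-invariant rules, the ratio of uphill to downhill increments decides whether real-time search scales. For uninformed search with worst-case tie-breaking, growth at least like a positive power is necessary and sufficient for polynomial performance, on trees and in directed domains alike. Unbounded growth is necessary and sufficient for termination in all safely explorable probabilistic domains. With admissible initial values, the threshold in undirected domains of maximum degree $\Delta\ge3$ is $\Delta-1$.

Two cases remain open here. We have not decided the boundary $\rho_\infty=\Delta-1$. Also, the lower bound at the exact threshold uses nonzero initial values. For uninformed search, our results place the critical degree between $\rho_\infty+1$ and $O(\rho_\infty^2)$, so they do not decide the question of Koenig (2010) about uninformed Node Counting on grids.

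## References

Akash, A. K.; Fekete, S. P.; Lee, S. K.; López-Ortiz, A.; Maftuleac, D.; and McLurkin, J. 2016. Lower bounds for graph exploration using local policies. arXiv:1603.05944.

Barto, A.; Bradtke, S.; and Singh, S. 1995. Learning to act using real-time dynamic programming. *Artificial Intelligence* 72:81–138.

Bulitko, V. and Lee, G. 2006. Learning in real-time search: A unifying framework. *Journal of Artificial Intelligence Research* 25:119–157.

Cooper, C.; Ilcinkas, D.; Klasing, R.; and Kosowski, A. 2011. Derandomizing random walks in undirected graphs using locally fair exploration strategies. *Distributed Computing* 24(2):91–99.

Crandall, M. and Tartar, L. 1980. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society* 78(3):385–390.

Koenig, S. 2010. Open problem: Analyzing ant robot coverage. In *Proceedings of the Conference on Learning Theory*.

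Koenig, S. and Simmons, R. G. 1996. Easy and hard testbeds for real-time search algorithms. In *Proceedings of the National Conference on Artificial Intelligence*. 279–285.

Koenig, S. and Szymanski, B. 1999. Value-update rules for real-time search. In *Proceedings of the National Conference on Artificial Intelligence*.

Koenig, S.; Szymanski, B.; and Liu, Y. 2001. Efficient and inefficient ant coverage methods. *Annals of Mathematics and Artificial Intelligence* 31:41–76.

Korf, R. 1990. Real-time heuristic search. *Artificial Intelligence* 42(2–3):189–211.

Sturtevant, N. and Bulitko, V. 2016. Scrubbing during learning in real-time heuristic search. *Journal of Artificial Intelligence Research* 57:307–343.

Thrun, S. 1992. Efficient exploration in reinforcement learning. Technical Report CMU-CS-92-102, Carnegie Mellon University.

Tóth, B. 1995. The "true" self-avoiding walk with bond repulsion on $\mathbb Z$: Limit theorems. *Annals of Probability* 23(4):1523–1556.

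Wagner, I.; Lindenbaum, M.; and Bruckstein, A. 1997. On-line graph searching by a smell-oriented vertex process. In *Proceedings of the AAAI Workshop on On-Line Search*. 122–125.
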